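# WHEN ABSTENTION REPLACES PREDICTION-POWERED INFERENCE IN GROUP RISK CERTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prediction-powered methods can certify a fixed threshold with risk margin Δ from about 1/Δ labels, where a binomial test needs about 1/Δ². We show that this advantage largely disappears once the acceptance rule may use the same information as the certifier. We consider binary losses, a target error rate α ≤ 1/2, a known input distribution and randomized acceptance rules. Our main result applies to any distribution-free certifier that reads the losses of n passively sampled inputs and meets coverage targets of at least c in K possibly overlapping groups. We convert it, as a black box, into a learner followed by ordinary binomial tests. At fixed error probabilities, the conversion keeps a fraction 1−ε of every target and uses O(n log(2K)/(cε)²) labels. For disjoint groups and a rule tailored to the instance, we also give an exact reduction from arbitrary active certification to testing K coins. With one group and the same n labels, the binomial test then loses only a fraction O((αn)^(−1/2)) of the coverage. The black-box conversion becomes impossible if the certifier may make unrestricted active queries, or may read labels richer than the loss.

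## 1 INTRODUCTION

Certifying a selective predictor means showing, from labeled data, that its error rate on accepted inputs is at most α. The simplest method fixes an acceptance rule, counts its errors on held-out data and applies a binomial test (Clopper & Pearson, 1934; Geifman & El-Yaniv, 2017; Angelopoulos et al., 2025). A rule with error rate α−Δ then needs about α/Δ² labels in each group. Groups with few labels must abstain more than their true risk requires, a loss that Anonymous (2027) calls *certification disparity*.

That paper's method, SPARC, combines imputed losses, importance sampling and adaptive allocation. With an accurate imputer, its label bound falls to order 1/Δ, up to logarithms. Both this bound and the accompanying lower bounds hold the threshold fixed. The goal, however, is coverage, and the acceptance rule is a design choice. An imputer that locates errors well enough to reduce variance could also be used to abstain on them.

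We therefore optimize over both the rule and the certifier. How much coverage can a given number of labels certify, and does anything beyond the binomial test help? The difficulty is that a general certifier need not contain an imputer. It may reuse its training labels, cross-fit, or check consistency relations among labels.

**Approach.** Distribution-free validity constrains a certifier on artificial data as well as real data. We plant a few false errors in its input. If the certificate survives, the certified rule has a margin. If it fails, the inputs at which an error upsets the certifier form a low-risk region. Either outcome supplies a rule that a binomial test can certify. Mixing a little of that rule into any safe rule makes the mixture certifiable too.

Vadhan (2017) and Kothari & Livni (2018) turn refutation algorithms into learners by hybrid arguments, with polynomial sample overhead. Our reduction has the same spirit. It obtains linear overhead by combining a hybrid argument with the stability of bagging (Soloff et al., 2024).

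**Contributions.** All results concern binary losses and unrestricted randomized rules.

- For disjoint groups and a fixed instance, every active certifier is reproduced by one that sees only the losses accepted by an instance-dependent rule. Label counts are unchanged, and coverage changes by an explicit odds ratio (Theorem 1).
- Every passive certifier that reads only losses and certifies constant coverage yields a learner that finds a margin of order $\sqrt{\alpha/n_g}$ in all groups at once. Here $n_g$ is the certifier's sample size in group g, and groups may overlap (Theorem 2).
- Learning followed by binomial tests therefore matches every such certifier, up to a fraction ε of coverage and a label factor independent of n and α (Theorem 3).
- Unrestricted active queries, or richer labels, can each force a quadratic overhead (Theorem 4).

## 2 PROBLEM SETUP

**Selective prediction.** The input X has a known law P on a standard Borel space $\mathcal X$, which corresponds to unlimited unlabeled data. It includes every signal available before a label is queried. Groups are sets $G_1,\dots,G_K\subseteq\mathcal X$ of positive probability, with conditional laws $P_g$ and expectations $\mathbb E_g$.

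An *instance* is a function $p:\mathcal X\to[0,1]$. A query at x returns an independent loss $L\sim\mathrm{Bernoulli}(p(x))$. A *rule* $a:\mathcal X\to[0,1]$ accepts x with probability a(x). Fix $\alpha\in(0,1/2]$, and define the coverage and *surplus* of a rule by

$$C_g(a)=\mathbb E_g[a],\qquad S_g(a)=\mathbb E_g[a(\alpha-p)].\tag{1}$$

The error rate among accepted inputs is at most α exactly when $S_g(a)\ge0$. We then call a *safe* in group g. Both quantities in (1) are linear in a.

**Certifiers.** A certifier T queries labels and returns a rule $\hat a$. It is *δ-valid* if, on every instance, $\hat a$ is safe in all groups with probability at least 1−δ. A run that never stops counts as full abstention. Scores, imputers and prior knowledge may be built into T. All maps are measurable.

**Label access.** An *active* certifier chooses its queries and its stopping time arbitrarily. A *passive* certifier reads one *batch*, a labeled Poisson sample with finite intensity ν, where ν equals $n_gP_g$ on $G_g$. Write $n=\nu(\mathcal X)$. Population sampling has $\nu=nP$, and allocation among disjoint groups has $\nu=\sum_g n_gP_g$.

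Poisson sampling is only a convenience. Suppose a certifier draws at most $m_g$ inputs from each disjoint $P_g$, with any adaptive allocation and stopping rule. Take $n_g\ge\max\{2m_g,8\log(20K)\}$ and abstain if the batch is too small. This preserves validity and happens with probability at most 1/20, since $\Pr\{\mathrm{Poisson}(t)\le t/2\}\le e^{-t/8}$. An i.i.d. sample from P is handled in the same way. Proposals with $dQ/dP_g\le\rho$, even adaptive ones, can be simulated by rejection sampling after multiplying $n_g$ by ρ.

**Binomial tests.** To test a pair (a, g), draw fresh i.i.d. inputs from ν/n and keep each one in $G_g$ with probability a(X). If m inputs are kept and e are errors, the p-value is $\Pr\{\mathrm{Bin}(m,\alpha)\le e\}$.

A *split certifier* uses training labels to choose finitely many pairs, then tests them at levels summing to δ. On each group, its output is zero or agrees with a rule that passed there. It is δ-valid whatever the training procedure.

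Logarithms are natural, $x_+=\max(x,0)$, and kl is the Bernoulli relative entropy.

## 3 FROM CERTIFICATES TO ACCEPTANCE RULES

We use two constructions. The first knows the instance and is exact. The second knows only the certifier.

**Simulating labels with a coin.** Fix p and $q\in(0,\alpha)$. Define

$$C_g^\circ(q)=\max\{C_g(a):\mathbb E_g[a(q-p)]\ge0\},\qquad \kappa(q)=\frac{q(1-\alpha)}{\alpha(1-q)}.$$

Thus $C_g^\circ(q)$ is the best coverage at error rate q. An optimal rule $a^\circ_{g,q}$ accepts the inputs with smallest p (Chow, 1970). For $\theta\in[0,1]$, put

$$p^\theta(x)=\begin{cases}\theta\,p(x)/q,&p(x)\le q,\\ 1-(1-\theta)\dfrac{1-p(x)}{1-q},&p(x)>q.\end{cases}\tag{2}$$

**Lemma 1.** *We have $p^q=p$. A label from $p^\theta$ at any input can be generated from one Bernoulli(θ) toss, without knowing θ. If θ ≥ α, every rule that is safe in group g under $p^\theta$ has coverage at most $C_g^\circ(q)/\kappa(q)$.*

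**Planting errors.** Now let T be passive, with coverage targets $c_g\ge c>0$. For this construction and Section 4.2, assume that T is δ-valid with δ ≤ 1/4, and that $n_g\ge1/\alpha$ for all g. We say that T *succeeds on p* if, with probability at least 3/4, its output meets all K targets.

**Algorithm 1** One extraction trial for group g

*Input:* T, two independent batches, and a rate γ.

1. Merge the batches. Delete each point in $G_g$ independently with probability γ, and call the result $\mathcal B$.
2. Draw $I=\lceil n_g\rceil$ independent subsamples $B_1,\dots,B_I$ of $\mathcal B$, each keeping every point with probability 1/2. Fix an independent random seed for T with each subsample.
3. For a multiset z of labeled points, let f(z) be the fraction of indices i with $C_g(T(B_i\cup z))\ge c_g$.
4. Draw unlabeled $X_1,X_2,\ldots\sim P_g$, and let $z_j=\{(X_1,1),\dots,(X_j,1)\}$. Draw $M\sim\mathrm{Poisson}(\gamma n_g)$ and set $k=\lceil10\gamma n_g\rceil$.

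*Output:* the rules $b=T(B_1\cup z_M)$ and

$$w(x)=\frac1k\sum_{j=0}^{k-1}\Big(D_j(x)-\frac1{10k}\Big)_+,\qquad D_j(x)=f(z_j)-f\big(z_j\cup\{(x,1)\}\big).\tag{3}$$

The rule w accepts x to the extent that an error at x would harm the certificate. Subsampling makes a real error nearly harmless, so w rarely accepts real errors.

**Lemma 2.** *Suppose T succeeds on p and $0<\gamma\le\sqrt{\alpha/n_g}/600$. At least one of the following events has probability at least 1/20:*

*(i) $C_g(b)\ge c_g$ and $S_g(b)\ge\gamma c_g/2$;*

*(ii) $S_g(w)\ge\alpha/(250\gamma n_g)$.*

**Combining groups and testing.** A rule extracted for one group may be unsafe in an overlapping group. We merge the extracted rules into a single rule u by an experts algorithm (Appendix A.4). We then test $(1-\varepsilon)a+\varepsilon u$, where a is an ordinary output of T. The first term supplies the coverage and the second supplies the margin.

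## 4 THEORY

### 4.1 AN EXACT REDUCTION TO COINS

A *coin certifier* fixes one rule per group. It observes only the losses of independent inputs accepted by these rules, and discards the inputs themselves. On each group it returns the fixed rule or abstains.

**Theorem 1** (Reduction to coins)**.** *Let the groups partition $\mathcal X$. Fix an instance p, levels $q_g\in(0,\alpha)$ and a δ-valid active certifier T. Let $N_g$ count its labels in group g, and put*

$$H=\{g:C_g(\hat a)>C_g^\circ(q_g)/\kappa(q_g)\}.$$

*There is a δ-valid coin certifier, depending on p and using the rules $a^\circ_{g,q_g}$, with the following property. On p, its label counts and its set of certified groups have the same joint law as $(N_1,\dots,N_K,H)$.*

**Corollary 1** (Optimal coverage and label cost)**.** *In the setting of Theorem 1:*

*(a) Let K = 1 and δ < β < 1. Suppose T uses at most n labels and attains coverage c on p with probability at least β. Then there is a rule, depending on p, with coverage at least*

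$$c\left(1-4\sqrt{\frac{\log(1/(\delta(1-\beta)))}{\alpha n}}\right)\tag{4}$$

*that passes the randomized level-δ binomial test on n accepted inputs with probability at least β, provided (4) is positive.*

*(b) If $g\in H$ with probability at least β ≥ δ, then $\mathbb EN_g\ge\mathrm{kl}(\beta,\delta)/\mathrm{kl}(q_g,\alpha)$. Conversely, some δ-valid coin certifier attains $C_g^\circ(q_g)$ in all groups almost surely on p, with $\mathbb EN_g\le\log(2/\delta)/\mathrm{kl}(q_g,\alpha)$.*

At β = 1, the numerators in (b) are log(1/δ) and log(2/δ). The optimal expected budget is thus determined up to their ratio and the coverage factors κ. No residual variance appears. Unlike the fixed-threshold lower bounds of Anonymous (2027), these bounds need no small-margin or exploration condition.

The order $n^{-1/2}$ in (4) cannot be improved for fixed α, β and δ. Take a known p with values in {0,1} and mean α−Δ, where Δ = log(1/δ)/n. Accepting everything when n random labels all agree with p is δ-valid and attains coverage one. The binomial test needs an error rate $q\le\alpha-\Omega(n^{-1/2})$. Its coverage is then at most $(1-\alpha+\Delta)/(1-q)=1-\Omega(n^{-1/2})$.

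### 4.2 PASSIVE CERTIFICATES YIELD LEARNABLE MARGINS

The rules in Theorem 1 may take far more than n labels to learn. A certifier might therefore exploit structure that no learner can use for abstention. The next two theorems exclude this for passive certifiers, under the assumptions stated before Algorithm 1. Their algorithms do not depend on p, and all implicit constants are absolute.

**Theorem 2** (Margin extraction)**.** *For every such certifier T and every η ∈ (0,1), there is a learner using $O(nc^{-2}\log(2K/\eta))$ passive labels in expectation with the following guarantee. On every instance where T succeeds, with probability at least 1−η it returns a rule u satisfying*

$$S_g(u)\ge\frac{c}{2400}\sqrt{\frac{\alpha}{n_g}}\qquad\text{for all }g.\tag{5}$$

*The groups may overlap arbitrarily.*

**Theorem 3** (Split binomial testing matches every passive certifier)**.** *For every such certifier T and all ε, η ∈ (0,1), there is a δ-valid split certifier using*

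$$O\!\left(\frac{n}{c^2\varepsilon^2}\log\frac{K}{\delta\eta}\right)\tag{6}$$

*passive labels in expectation, training included. On every instance where T succeeds, it attains coverage at least $(1-\varepsilon)c_g$ in all groups with probability at least 1−η. For disjoint groups, ε² in (6) can be replaced by ε.*

Both algorithms use T only by running it and evaluating its outputs and their coverage. They sample in the proportions given by ν, so each group's expected label count grows by the same factor.

The guarantee holds instance by instance. It therefore applies to any model class, without a bound on its complexity. If some passive certifier handles the class with n labels, a split certifier handles it within (6), at the slightly reduced targets.

**Corollary 2** (Certification price)**.** *Suppose T succeeds on p. Let a be any rule, fixed in advance, that is safe in all groups, possibly with zero margin. A δ-valid split certifier with budget (6) attains coverage $(1-\varepsilon)C_g(a)$ in all groups with probability at least 1−η.*

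Thus, once some passive method certifies constant coverage from n labels, a larger budget N certifies any given safe rule up to a fraction $\tilde O(\sqrt{n/N})$ of its coverage. This holds however flat the risk–coverage curve is near α.

### 4.3 LOWER BOUNDS: WHERE ABSTENTION CANNOT SUBSTITUTE

Theorem 3 assumes that sampling is passive and that the certifier reads only losses. Neither assumption can be dropped. Consider two stronger access models:

- **(A)** active queries that return the loss;
- **(B)** passive draws that return a finite-valued label Y, where the loss is a known function of (X,Y) and validity is required for every conditional law of Y.

**Theorem 4** (Quadratic separations)**.** *Let K = 1, δ ≤ 1/4, $0<\Delta\le1/6$ and α = 1/3+Δ. For each of the two models and every N, there are a finite input space and a family of instances such that:*

*(a) a δ-valid certifier attains coverage one, with probability one, on the whole family, using $n=O(\log(1/\delta)/\Delta)$ labels;*

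*(b) every split certifier that trains on at most N labels in that model and tests on m ≤ N labels returns a nonzero rule, on some instance of the family, with probability at most $\delta+\tfrac32\Delta\sqrt m+0.01$.*

For fixed δ, such a split certifier needs Ω(n²) test labels to succeed, however large the training budget N was chosen.

## 5 A BENCHMARK CALCULATION

The four-group benchmark of Anonymous (2027) has α = 0.05 and δ = 0.1. Its auxiliary signal is Beta(10,1) on errors and Beta(1,10) on correct predictions. Consider the rule that accepts when this signal is at most 1/2. It accepts an error with probability $2^{-10}$ and rejects a correct prediction with the same probability. The following values are computed from the stated generating distribution; no experiment was run.

| Group | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Target coverage in that paper (%) | 84.7 | 77.8 | 72.0 | 63.2 |
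| Coverage of this rule (%) | 91.9 | 89.4 | 86.9 | 84.5 |
| Its error rate (×10⁻⁴) | 0.86 | 1.15 | 1.46 | 1.79 |

Since $0.95^{72}<\delta/4$, observing 72 accepted inputs without an error certifies a group. All four groups pass with probability above 0.96, using 288 labels in total. The best median reported for the lower targets is 4530 labels, with the same signal used as a control variate. This comparison assumes that the signal is available at deployment and that the score may be changed.

## 6 RELATED WORK

**Selective and group-wise certification.** Split certifiers are instances of Learn-then-Test (Angelopoulos et al., 2025). Priye et al. (2026) use exact binomial power to plan group-wise certificates. Our results bound what such planning gives up by restricting itself to binomial tests. Cieślak & Czyżewski (2026) study the opposite task, refuting that any rule in a menu is feasible.

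**Prediction-assisted inference and its limits.** Prediction-powered and active inference (Angelopoulos et al., 2023; Zrnic & Candès, 2024) have been applied to risk control by Xu et al. (2024), Einbinder et al. (2025) and Anonymous (2027). Mou et al. (2022), Dorner et al. (2025) and Mani et al. (2025) establish limits on the gains from regression adjustment when the estimand is fixed. Here the estimand changes with the acceptance rule, which is why even a perfect imputer adds little as a control variate.

**Techniques.** Lemma 1 is a comparison of experiments in the sense of Blackwell (1953). Inequality (8) below is a Poisson version of bagging stability (Soloff et al., 2024). The aggregation step uses the update of Gaillard et al. (2014), applied to groups as in Blum & Lykouris (2020) and Tosh & Hsu (2022). The examples in Theorem 4 borrow antithetic sampling (Hammersley & Morton, 1956) and the pairwise checks of verifiable secret sharing (Ben-Or et al., 1988).

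## 7 DISCUSSION

For binary losses and passive sampling, a certificate of constant coverage implies a learnable margin, and a binomial test can certify that margin. Side information can therefore be spent on choosing the rule. Allocation across groups still matters, and Theorem 1 reduces it to a problem about coins.

Prediction-powered corrections remain useful when the rule cannot be changed, when the imputer is too costly to run at deployment, or when no coverage can be given up. They may also save constant factors in practice: the constants in Theorems 2 and 3 are large, and evaluating (3) takes polynomially many calls to T. We do not know whether the dependence on ε, c and K in (6) is optimal.

## A PROOFS

### A.1 PROOF OF LEMMA 1

Substituting θ = q in (2) gives p. If p(x) ≤ q, return the AND of the toss and an independent Bernoulli(p(x)/q) bit. Otherwise return the OR of the toss and an independent Bernoulli((p(x)−q)/(1−q)) bit. The result has mean $p^\theta(x)$.

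Let m(x) = 1 when p(x) ≤ q, and m(x) = κ(q) otherwise. The two cases of (2) give

$$\alpha-p^\alpha=\frac\alpha q\,m\,(q-p).$$

Since $p^\theta$ increases with θ, a rule a that is safe under $p^\theta$ with θ ≥ α is safe under $p^\alpha$. Hence $\mathbb E_g[am(q-p)]\ge0$, and $\kappa(q)C_g(a)\le C_g(am)\le C_g^\circ(q)$. □

### A.2 PROOFS OF THEOREM 1 AND COROLLARY 1

**Theorem 1.** Given coins with biases $\theta_1,\dots,\theta_K$, run T and answer each query in $G_g$ from coin g, using Lemma 1 with $q=q_g$. Then T sees a fixed instance. If $g\in H$ and $\theta_g\ge\alpha$, its output is unsafe on that instance. Validity gives, for every vector of biases,

$$\Pr\{\exists g\in H:\theta_g\ge\alpha\}\le\delta.\tag{7}$$

Implement coin g by querying an input accepted by $a^\circ_{g,q_g}$. Take the OR of its loss with an independent bit, whose mean is chosen to make the coin's bias exactly $q_g$ on p. If $C_g^\circ(q_g)=0$, use a synthetic coin of bias $q_g$ and count its tosses as labels. Return $a^\circ_{g,q_g}$ on the groups in H and zero elsewhere.

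On any instance, $\theta_g$ is at least the error rate of $a^\circ_{g,q_g}$, so (7) proves validity. On p we have $\theta_g=q_g$, so the simulated run has the law of T on p. □

**Corollary 1(a).** Let $\beta_n(q)$ be the power at q of the randomized level-δ binomial test with n tosses. It is continuous and nonincreasing, with $\beta_n(\alpha)=\delta$. By (7) and the Neyman–Pearson lemma,

$$\Pr\{C_1(\hat a)>C_1^\circ(q)/\kappa(q)\}\le\beta_n(q).$$

Put $\ell=\log(1/(\delta(1-\beta)))$ and $q_0=\alpha-2\sqrt{\alpha\ell/n}$. Positivity of (4) implies $q_0>0$. Consider the test that passes when the error fraction is at most $r=\alpha-\sqrt{2\alpha\log(1/\delta)/n}$. We have $r-q_0\ge\sqrt{2\alpha\log(1/(1-\beta))/n}$. Chernoff's bound and $\mathrm{kl}(x,y)\ge(x-y)^2/(2\max(x,y))$ show that this test has level δ and power at least β at $q_0$. Thus $\beta_n(q_0)\ge\beta$.

Let $q^*\in[q_0,\alpha)$ be the largest q with $\beta_n(q)\ge\beta$. For $q\in(q^*,\alpha)$, the displayed inequality forces $C_1^\circ(q)\ge\kappa(q)c$. Rules form a weakly compact subset of $L^2(P_1)$, so this inequality passes to the limit $q\downarrow q^*$. The rule $a^\circ_{1,q^*}$ passes with probability at least β. Its coverage is at least $\kappa(q_0)c$, and

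$$1-\kappa(q_0)=\frac{\alpha-q_0}{\alpha(1-q_0)}\le4\sqrt{\frac{\ell}{\alpha n}}.\qquad\square$$

**Corollary 1(b).** Change coin g from bias $q_g$ to α, and write $\Pr'$ for the new law. Lemma 1 of Kaufmann et al. (2016) gives $\mathbb EN_g\,\mathrm{kl}(q_g,\alpha)\ge\mathrm{kl}(\Pr A,\Pr'A)$ for any event A determined by a bounded number of tosses. Take A to be the event that the run stops within t tosses with $g\in H$. Let t → ∞ and use (7) to obtain the lower bound.

For the converse, toss each coin until the likelihood ratio of $q_g$ against α reaches 1/δ. Return the rules only when every coin has done so. If some rule is unsafe, its likelihood ratio is a nonnegative supermartingale, so the run stops with probability at most δ. This is the intersection–union principle (Berger, 1982).

On p, the log-likelihood ratio has drift $\mathrm{kl}(q_g,\alpha)>0$ and upward steps of at most $\log((1-q_g)/(1-\alpha))\le\log2$. Wald's identity gives the upper bound. □

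### A.3 PROOF OF LEMMA 2

Write $\mu=\gamma n_g$, and let $p'=p+\gamma(1-p)\mathbf 1_{G_g}$. Each $B_i$ has the law of a batch from p whose points in $G_g$ were deleted with probability γ. By Poisson superposition, $B_i\cup z_M$ has exactly the law of a batch from p′.

The law of $B_i$ differs from that of a batch from p only through its number of points in $G_g$. The relative entropy of $\mathrm{Poisson}((1-\gamma)n_g)$ from $\mathrm{Poisson}(n_g)$ is at most $\gamma^2n_g\le600^{-2}$. Pinsker's inequality and the success of T give $\mathbb Ef(z_0)\ge0.7$.

**Case 1: $\mathbb Ef(z_M)\ge0.3$.** Since T is valid on p′, with probability at least 0.3−δ ≥ 1/20 the rule b has $C_g(b)\ge c_g$ and is safe under p′. On that event,

$$0\le\mathbb E_g[b(\alpha-p')]=(1-\gamma)S_g(b)-\gamma(1-\alpha)C_g(b).$$

As α ≤ 1/2, this gives (i).

**Case 2: $\mathbb Ef(z_M)<0.3$.** Now $0.4<\mathbb E[f(z_0)-f(z_M)]\le\Pr\{M\ge1\}\le\mu$. Therefore

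$$k\le10\mu+1\le12.5\mu\le\sqrt{\alpha n_g}/48.$$

We bound the coverage of w from below and its error mass from above.

*Coverage.* Put $Y_j=(D_j(X_{j+1})-1/(10k))_+$. Let $\mathcal F_j$ be generated by $\mathcal B$, the subsamples, the seeds and $X_1,\dots,X_j$. Put $v_j=\mathbb E[Y_j\mid\mathcal F_j]$. By (3),

$$V:=\sum_{j<k}v_j=kC_g(w).$$

We have the telescoping identity $f(z_0)-f(z_M)=\sum_{j<M}D_j(X_{j+1})$. Its left side is at most one, so

$$f(z_0)-f(z_M)\le\mathbf 1\{M>k\}+0.1+\min\Big\{1,\sum_{j<k}Y_j\Big\}.$$

Markov's inequality gives Pr{M > k} ≤ 0.1. Hence the last term has expectation at least 0.2.

Let $A_j=\{\sum_{i\le j}v_i\le0.1\}\in\mathcal F_j$. All these events occur when V ≤ 0.1. Consequently,

$$0.2\le\Pr\{V>0.1\}+\mathbb E\sum_{j<k}Y_j\mathbf 1_{A_j}=\Pr\{V>0.1\}+\mathbb E\sum_{j<k}v_j\mathbf 1_{A_j}\le\Pr\{V>0.1\}+0.1.$$

So $C_g(w)>1/(10k)$ with probability at least 0.1.

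*Error mass.* We claim that, for each j,

$$\mathbb E\,\mathbb E_g[pD_j^2]\le2/n_g.\tag{8}$$

Condition on $z_j$, which is independent of $\mathcal B$. Let $d_{\mathcal B}(x)$ be the mean of $D_j(x)$ over subsamples and seeds. Given $\mathcal B$, the value $D_j(x)$ averages I independent variables in [−1,1]. Its conditional second moment is thus at most $d_{\mathcal B}(x)^2+1/n_g$.

For a Poisson process $\mathcal B$ of intensity Λ and a function ψ ≥ 0, the Mecke equation (Last & Penrose, 2017, Chapter 4) states that

$$\mathbb E\sum_{y\in\mathcal B}\psi(y,\mathcal B\setminus y)=\int\mathbb E\,\psi(y,\mathcal B)\,\Lambda(dy).$$

The errors of $\mathcal B$ in $G_g$ have intensity $2(1-\gamma)n_g\,p\,dP_g$. Summing over those errors $y=(x_y,1)$ gives

$$2(1-\gamma)n_g\,\mathbb E\,\mathbb E_g[p\,d_{\mathcal B}^2]=\mathbb E\sum_y d_{\mathcal B\setminus y}(x_y)^2.\tag{9}$$

Fix $\mathcal B$, and encode a subsample by independent signs $\xi_y$, with +1 meaning that y is kept. Let $\varphi(\xi)\in[0,1]$ be the probability, over the seed, that T meets target $c_g$ on this subsample together with $z_j$. Then

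$$d_{\mathcal B\setminus y}(x_y)=\mathbb E[\varphi\mid\xi_y=-1]-\mathbb E[\varphi\mid\xi_y=1]=-2\,\mathbb E[\varphi\,\xi_y].$$

The signs are orthonormal and centered. By Bessel's inequality, the sum in (9) is at most 4 Var(φ) ≤ 1. Since γ ≤ 1/2, this proves (8).

The inequality $(d-t)_+\le d^2/(4t)$, with t = 1/(10k), now gives $\mathbb E\,\mathbb E_g[pw]\le5k/n_g$. By Markov's inequality, $\mathbb E_g[pw]\le100k/n_g$ with probability at least 0.95.

*Conclusion.* The coverage and error bounds hold together with probability at least 1/20. On that event, using $k^2\le\alpha n_g/2304$,

$$S_g(w)=\alpha C_g(w)-\mathbb E_g[pw]\ge\frac{\alpha}{10k}-\frac{100k}{n_g}\ge\frac{\alpha}{20k}\ge\frac{\alpha}{250\mu}.\qquad\square$$

### A.4 PROOF OF THEOREM 2

We use two elementary facts. The second follows from $(L-\alpha)^2=\alpha(1-\alpha)-(1-2\alpha)(\alpha-L)$ for $L\in\{0,1\}$:

$$\frac1{1+y}\le1-y+2y^2\quad(y\ge-\tfrac12),\qquad \mathbb E_g[a(L-\alpha)^2]\le\alpha-(1-2\alpha)S_g(a).\tag{10}$$

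**Extraction.** Run $J=\lceil20\log(2K/\eta)\rceil$ independent trials of Algorithm 1 for every group, with $\gamma=\sqrt{\alpha/n_g}/600$. Within a trial, all groups share the same two batches. By Lemma 2 and a union bound, with probability at least 1−η/2 each group g obtains some rule with surplus at least

$$\sigma_g=\frac{c}{1200}\sqrt{\alpha/n_g}\le\alpha.$$

Condition on the extracted rules and on this event.

**Aggregation.** Index the 2JK rules by e. Write $a_e$ for the rule, g(e) for its group, and $\lambda_e=\sigma_{g(e)}/(16\alpha)\le1/16$. Draw N fresh labeled inputs $(X_t,L_t)$ from ν/n. Starting from $W_{e,0}=1$, define

$$u_t(x)=\frac{\sum_{e:\,x\in G_{g(e)}}\lambda_eW_{e,t-1}a_e(x)}{\sum_{e:\,x\in G_{g(e)}}\lambda_eW_{e,t-1}},\qquad W_{e,t}=W_{e,t-1}(1+\lambda_er_{e,t}),$$

$$r_{e,t}=\mathbf 1\{X_t\in G_{g(e)}\}\,\big(a_e(X_t)-u_t(X_t)\big)(\alpha-L_t).$$

Set $u_t=0$ outside all groups, and return $u=N^{-1}\sum_tu_t$. By construction $\sum_e\lambda_eW_{e,t-1}r_{e,t}=0$. The weights are therefore positive and always sum to 2JK.

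Fix g and an index e with g(e) = g and $S_g(a_e)\ge\sigma_g$. Write $\lambda=\lambda_e$ and $\pi=n_g/n$. Let $m_t$ and $s_t$ be the first and second moments of $r_{e,t}$ given the past. Using $(a_e-u_t)^2\le a_e+u_t$ and (10),

$$m_t\ge\pi\big(\sigma_g-S_g(u_t)\big),\qquad s_t\le\pi\big(2\alpha-(1-2\alpha)S_g(u_t)\big).$$

By (10), $W_{e,t}^{-1}\exp\sum_{i\le t}(\lambda m_i-2\lambda^2s_i)$ is a supermartingale starting at one. Markov's inequality and $W_{e,N}\le2JK$ show that, with probability at least 1−η/(2K),

$$\sum_{t\le N}(\lambda m_t-2\lambda^2s_t)\le\ell:=\log(4JK^2/\eta).$$

Substituting the moment bounds and dividing by λπN gives

$$\big(1-2\lambda(1-2\alpha)\big)S_g(u)\ge\sigma_g-4\lambda\alpha-\frac{\ell}{\lambda\pi N}.$$

Take $N=\lceil64\cdot1200^2\,n\ell/c^2\rceil$. Each subtracted term is then at most $\sigma_g/4$. The coefficient on the left lies in (0,1], so $S_g(u)\ge\sigma_g/2$. A union bound over groups proves (5). The expected number of labels is 2Jn+N. □

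### A.5 PROOFS OF THEOREM 3 AND COROLLARY 2

**Power of the test.** Suppose $S=S_g(a)>0$, and test (a, g) on N draws from ν/n. Put $\lambda=S/(4\alpha)\le1/4$ and let $\mathcal E=\prod_i(1+\lambda(\alpha-L_i))$, with the product over the kept inputs.

Given the number kept, $\mathcal E$ decreases with the error count and has mean one at error rate α. Markov's inequality shows that the p-value is at most $1/\mathcal E$. By (10) and independence,

$$\mathbb E[1/\mathcal E]\le\exp\Big(-\frac{Nn_g}{n}(\lambda S-2\lambda^2\alpha)\Big).$$

A test at level δ′ therefore fails to pass with probability at most

$$\frac1{\delta'}\exp\Big(-\frac{Nn_gS^2}{8\alpha n}\Big).\tag{11}$$

**Overlapping groups.** Obtain u from Theorem 2 with failure probability η/3. Run T on $J'=\lceil\log_2(3/\eta)\rceil$ fresh batches, obtaining $a_1,\dots,a_{J'}$. Each output meets all targets and is safe in all groups with probability at least 3/4−δ ≥ 1/2. So at least one does, except with probability η/3.

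Test every mixture $a_j'=(1-\varepsilon)a_j+\varepsilon u$ in every group at level δ/(J′K). Return a mixture that passes all its tests and has coverage at least $(1-\varepsilon)c_g$ in each group. Abstain if there is none. This is a split certifier, so it is δ-valid.

If $a_j$ is safe and meets the targets, its mixture has the required coverage. By (5), it also has

$$S_g(a_j')\ge\frac{\varepsilon c}{2400}\sqrt{\alpha/n_g}\qquad\text{for all }g.$$

By (11), all its tests pass with probability at least 1−η/3 once

$$N\ge8\cdot2400^2\,\frac{n}{c^2\varepsilon^2}\log\frac{3J'K^2}{\delta\eta}.$$

This proves (6). Replacing the list $a_1,\dots,a_{J'}$ by the given safe rule proves Corollary 2.

**Disjoint groups.** Run $\lceil20\log(3K/\eta)\rceil$ trials of Algorithm 1, now with $\gamma=\sqrt{\varepsilon\alpha/n_g}/600$, and obtain $a_1,\dots,a_{J'}$ as above. The candidates for group g are its rules b and all mixtures $(1-\varepsilon)a_j+\varepsilon w$ formed from its rules w.

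In event (i) of Lemma 2, b meets the target and has surplus at least $c\sqrt{\varepsilon\alpha/n_g}/1200$. In event (ii), mixing w with a safe $a_j$ that meets the targets gives coverage at least $(1-\varepsilon)c_g$ and surplus at least $2.4\sqrt{\varepsilon\alpha/n_g}$. So, except with probability 2η/3, every group has a candidate of one of these two kinds.

Divide δ equally among all candidates. In each group, return a passing candidate with coverage at least $(1-\varepsilon)c_g$, or abstain if there is none. There are $O(K\log^2(3K/\eta))$ candidates. By (11), $N=O(nc^{-2}\varepsilon^{-1}\log(K/(\delta\eta)))$ test labels suffice. □

### A.6 PROOF OF THEOREM 4

Let X = (h,s) be uniform on $\mathbb F_3^d\times\mathbb F_3$, with d = 2N+5. For $v\in\mathbb F_3^d$, let the loss be $\mathbf 1\{v^\top h=s\}$. Every such instance has error rate 1/3. In both models, the certifier in part (a) accepts everything if all its checks pass, and abstains otherwise.

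**The certifier in model (A).** A check draws a uniform h, queries (h,0), (h,1) and (h,2), and passes if at most one loss equals one. Checks always pass on the family.

On any instance with error rate above α, the three losses have expected sum above 1+3Δ. The sum is at most 3, and at most 1 when the check passes. A check thus fails with probability above 3Δ/2. Hence $\lceil\log(1/\delta)/\Delta\rceil$ independent checks give validity.

**The certifier in model (B).** Labels lie in $\mathbb F_3^d$, and the loss is $\mathbf 1\{e_1^\top Y=s\}$. Instances of the family have Y = Γh for a symmetric matrix Γ, so that $v=\Gamma e_1$. A check takes two fresh samples (h,s,Y) and (h′,s′,Y′), and passes if $h'^\top Y=h^\top Y'$. By symmetry of Γ, checks always pass on the family.

Now take any label law with error rate above α. For uniform h, draw independent labels $Y^0,Y^1,Y^2$ at (h,0), (h,1) and (h,2). If they coincide, exactly one loss equals one. As in model (A), they therefore fail to coincide with probability above 3Δ/2.

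Two distinct vectors have different inner products with a uniform h′ with probability 2/3. When this happens, at least one of the three labels fails the check against (h′,s′,Y′). Averaging over s, a check fails with probability at least Δ/3. Hence $\lceil3\log(1/\delta)/\Delta\rceil$ checks give validity.

**What training reveals.** Choose v uniformly in model (A), and Γ uniformly among symmetric matrices in model (B). Let U be the span of the training vectors h, so dim U ≤ N.

In model (A), reveal $v^\top h$ at each query, which only helps the learner. Given the transcript, v is uniform on a coset of $U^\perp$.

In model (B), $e_1\in U$ has probability at most $3^{N-d}$. Otherwise, extend a basis of U by $e_1$ and further vectors to a basis of $\mathbb F_3^d$. In this basis, the bilinear form Γ is a uniform symmetric matrix, and training reveals exactly the rows indexed by the basis of U. The remaining entries of the row of $e_1$ are independent and uniform. So v is again uniform on a coset of $U^\perp$.

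**What testing reveals.** The m test vectors are linearly independent modulo U, except with probability at most $3^{2N-d}$. When they are, their losses are independent Bernoulli(1/3) variables, given the training data and the test inputs. The two exceptional probabilities sum to at most $2\cdot3^{-5}<0.01$.

If the test losses were instead independent Bernoulli(α) variables, each binomial test would pass with probability at most its level. Some test would then pass with probability at most δ. Finally,

$$\mathrm{kl}(1/3,\alpha)\le\frac{\Delta^2}{\alpha(1-\alpha)}\le\frac92\Delta^2.$$

By Pinsker's inequality, the two laws of the losses are within total variation $\tfrac32\Delta\sqrt m$. This proves the bound in (b) on average over the family, and therefore on some instance. □
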